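\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Characterization of the Elliptically Contoured Distributions\\ with Elliptically Contoured Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

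\begin{document}
\maketitle

\begin{abstract}
Wasserstein barycenters of elliptically contoured distributions are known to be elliptically contoured when the marginals have a common generator, and when they are all radially contoured. Individual examples show that this can fail otherwise. We determine all finite families of elliptically contoured distributions on $\R^d$, $d\ge2$, whose barycenters are all elliptically contoured, assuming only densities and finite second moments. If one marginal has connected support, the two known cases are the only ones. In general there are further cases, which we describe by an explicit inequality. For every pair outside our list, at most $2d$ interior points of the McCann interpolation are elliptically contoured. We also prove that radially contoured distributions with continuous generators have a barycenter with a continuous generator, which answers a question of Chen and Zhang.
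\end{abstract}

\section{Introduction}

Optimal transport provides a way to average probability distributions. For two distributions the averages form the McCann interpolation \cite{McCann}, and for several they are the Wasserstein barycenters \cite{AC}. These averages can rarely be computed, so the classes of distributions that they preserve are of special interest. The Gaussian distributions form such a class, as do the elliptically contoured distributions with a fixed generator \cite{Gelbrich,AC,ABCM,Aldrigo}. Transport metrics for mixture models are built on this property \cite{DD,DEN,CWZ}.

Much less is known when the generators differ. Radial transport maps go back to \cite{CRT}. Chen and Zhang \cite{CZ} proved that the barycenter of radially contoured distributions with continuous generators is radially contoured in a generalized sense; see also Ghaffari and Walker \cite{GW}, where the radial quantiles are averaged. Chen and Zhang asked whether this barycenter has a continuous generator, and computed two planar examples in which elliptical contours appear to be lost. Ansari and R\"uschendorf \cite{AR} have since reduced the transport between two elliptical laws to a problem for block radii, which is explicit when the product of the covariances is scalar. Del Barrio, Matr\'an and Rodr\'iguez-V\'itores \cite[Proposition 5.1]{BMR} proved for one planar pair that no interior point of the interpolation is elliptical. These negative results concern particular pairs. To our knowledge, the pairs for which ellipticity is preserved have not been determined.

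We give this classification, with no regularity assumption on the generators. The interpolation of two elliptically contoured distributions stays elliptically contoured if and only if their generators agree up to scale, or their scatter matrices are proportional and their radial quantiles satisfy the inequality \eqref{match} below. For any other pair, at most $2d$ of the interior interpolants are elliptically contoured (Theorem \ref{thm:pair}). The same alternative characterizes families of $N$ marginals (Theorem \ref{thm:N}). Inequality \eqref{match} always holds for radially contoured distributions, so the theorem of \cite{CZ} is a special case. It also holds for some nonradial distributions with different smooth generators, but only if both supports are disconnected. Whenever it holds for all pairs of marginals, continuity of the generators passes to the barycenter (Theorem \ref{thm:cont}).

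The main difficulty is that the Monge map of a general pair is unknown and need not be continuous. We use instead the fact that the reciprocal of the density is a polynomial in time along each trajectory. From it we produce one ellipsoid, possibly at infinity, which is carried to a contour at all times. The Borsuk--Ulam theorem and the symmetries of the optimal coupling then show that one such ellipsoid forces the alternative above.

Section \ref{sec2} collects the results that we quote. Section \ref{sec3} decides when the radial coupling is optimal. Section \ref{sec4} contains the classification and the continuity theorem. Section \ref{sec5} treats counterexamples, including those of \cite{CZ}, and Section \ref{sec6} states what remains open.

\medskip
\noindent\textbf{Notation.} Throughout, $d\ge2$.
\begin{itemize}
\item $\norm{\cdot}$ and $\inner{\cdot}{\cdot}$ are the Euclidean norm and inner product, and $\Sph$ is the unit sphere.
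\item $\Gamma_N$ is the set of $\lambda\in[0,1]^N$ with $\sum_j\lambda_j=1$.
\item $\mathcal P_2(\R^d)$ is the set of probability measures with finite second moment.
\item $U$ and $\Theta$ are independent and uniformly distributed on $(0,1)$ and $\Sph$.
\item $\pi_t(x,y)=(1-t)x+ty$ for $(x,y)\in\R^d\times\R^d$.
\item $\adj A$ is the adjugate of $A$. A scalar matrix is a multiple of the identity $I_d$.
\end{itemize}

\section{Review of related results}\label{sec2}

For $\mu_0,\mu_1\in\mathcal P_2(\R^d)$, the quantity $W_2(\mu_0,\mu_1)^2$ is the minimum of $E\norm{X_0-X_1}^2$ over all couplings $X_0\sim\mu_0$, $X_1\sim\mu_1$. We regard the subdifferential $\partial\phi$ of a convex function as a subset of $\R^d\times\R^d$.

\begin{theorem}[\cite{Brenier}, {\cite[Chapter 2]{Villani}}]\label{thm:Brenier}
A coupling is optimal if and only if it is concentrated on $\partial\phi$ for a proper lower semicontinuous convex function $\phi$. A set lies in such a subdifferential if each of its finite subsets does. If $\mu_0$ has a density, the optimal coupling is unique and $X_1=\nabla\phi(X_0)$ almost surely.
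\end{theorem}

A set $L\subset\R^d\times\R^d$ is monotone if $\inner{x-x'}{y-y'}\ge0$ for all $(x,y),(x',y')\in L$. The subdifferentials above are maximal monotone.

\begin{theorem}[Minty \cite{Minty}]\label{thm:Minty}
Let $L$ be monotone and $0<t<1$. Then $\pi_t$ is bi-Lipschitz from $L$ onto its image. The image is $\R^d$ if and only if $L$ is maximal monotone.
\end{theorem}

The barycenter of $\mu_1,\dots,\mu_N$ with weights $\lambda\in\Gamma_N$ is the minimizer of $\sum_j\lambda_jW_2(\mu_j,\cdot)^2$. For $\mu_0,\mu_1$ with weights $(1-t,t)$ it is the McCann interpolant $\mu_t$, that is, the law of $X_t=\pi_t(X_0,X_1)$ under the optimal coupling.

\begin{theorem}\label{thm:bary}
Let $\mu_1,\dots,\mu_N\in\mathcal P_2(\R^d)$ have densities.
\begin{enumerate}
\item The barycenter is unique \cite{AC} and depends $W_2$-continuously on $\lambda\in\Gamma_N$ \cite{LL}.
\item If $X_j\sim\mu_j$ and every pair $(X_j,X_k)$ is optimal, the barycenter is the law of $\sum_j\lambda_jX_j$ \cite[Section 4]{AC}.
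\item If the $\mu_j$ are invertible affine images of one rotation invariant law, so is the barycenter \cite{ABCM,Aldrigo}.
\end{enumerate}
\end{theorem}

\section{Optimal transport for distributions of the same shape}\label{sec3}

\begin{definition}
A measure $\mu\in\mathcal P_2(\R^d)$ is elliptically contoured, written $\mu=E_d(m,\Sigma,\rho)$, if it has the density
\[
(\det\Sigma)^{-1/2}\rho\bigl(\norm{\Sigma^{-1/2}(x-m)}\bigr),
\]
where the scatter matrix $\Sigma$ is positive definite and the generator $\rho\ge0$ is Borel. It is radially contoured if $\Sigma$ is scalar. Its radial distribution function and radial quantile are
\[
F(r)=|\Sph|\int_0^rs^{d-1}\rho(s)\dd s,\qquad Q(u)=\inf\{r:F(r)\ge u\},\quad 0<u<1.
\]
\end{definition}

The function $Q$ is positive, strictly increasing and left continuous, and $\mu$ is the law of $m+Q(U)\Sigma^{1/2}\Theta$. The covariance of $\mu$ is a multiple of $\Sigma$. Thus $\mu$ determines $(\Sigma,Q)$ up to the change to $(c^2\Sigma,Q/c)$. The support of $\mu$ is connected exactly when $Q$ is continuous.

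\begin{definition}
Two elliptically contoured distributions have the same type if their radial quantiles are proportional, and the same shape if their scatter matrices are proportional. For $\mu_i=E_d(m_i,\Sigma,\rho_i)$, $i=0,1$, put
\[
D(u,v)=\min_{\theta,\theta'\in\Sph}\bigl\{ab\inner{\theta}{\Sigma\theta}+a'b'\inner{\theta'}{\Sigma\theta'}-2a'b\inner{\theta}{\Sigma\theta'}\bigr\},
\]
where $a=Q_0(u)$, $b=Q_1(u)$, $a'=Q_0(v)$, $b'=Q_1(v)$. We call $\mu_0,\mu_1$ matched if they have the same shape and, when written with a common $\Sigma$, satisfy
\begin{equation}\label{match}
D(u,v)+D(v,u)\ge0\qquad\text{for all }u,v\in(0,1).
\end{equation}
\end{definition}

Having the same type means that the generators agree up to scale. The next theorem explains condition \eqref{match} and shows that it is symmetric in $\mu_0,\mu_1$.

\begin{theorem}\label{thm:match}
Let $\mu_i=E_d(m_i,\Sigma,\rho_i)$, $i=0,1$. The radial coupling $X_i=m_i+Q_i(U)\Sigma^{1/2}\Theta$ is optimal if and only if $\mu_0,\mu_1$ are matched.
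\end{theorem}

\pf We may take $m_0=m_1=0$. Apply Theorem \ref{thm:Brenier} and put $\Phi=\phi\circ\Sigma^{1/2}$. Since $\partial\Phi$ is closed and the $Q_i$ are left continuous, optimality is equivalent to the existence of a proper lower semicontinuous convex $\Phi$ with
\begin{equation}\label{subgrad}
\bigl(Q_0(u)\theta,\;Q_1(u)\Sigma\theta\bigr)\in\partial\Phi\qquad\text{for all }u\in(0,1),\ \theta\in\Sph .
\end{equation}

Suppose that $\Phi$ exists. It is finite on every ball of radius $Q_0(v)$, hence Lipschitz near every sphere of radius $Q_0(u)$. Integrating \eqref{subgrad} along curves in this sphere gives a constant $\gamma(u)$ such that
\begin{equation}\label{values}
\Phi(Q_0(u)\theta)=\tfrac12Q_0(u)Q_1(u)\inner{\theta}{\Sigma\theta}+\gamma(u).
\end{equation}
Given \eqref{values}, the inequalities $\Phi(a'\theta')\ge\Phi(a\theta)+b\inner{\Sigma\theta}{a'\theta'-a\theta}$ for all $\theta,\theta'$ are equivalent to
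\begin{equation}\label{gamma}
2\gamma(u)-2\gamma(v)\le D(u,v).
\end{equation}
Exchanging $u,v$ and adding yields \eqref{match}.

Conversely, assume \eqref{match}. For $u<v$ choose two numbers $\gamma(u),\gamma(v)$ which satisfy \eqref{gamma} in both orders. Since also $D(u,u)=D(v,v)=0$, the values \eqref{values} and slopes \eqref{subgrad} on the two spheres satisfy all subgradient inequalities. The supremum of the corresponding affine functions is a finite convex function $\Phi_{uv}$ with these values and subgradients.

Now let $u_1<\dots<u_n$. After adding constants, $\Phi_{u_{k-1}u_k}$ and $\Phi_{u_ku_{k+1}}$ agree on the sphere of radius $Q_0(u_k)$. Let $\Phi=\Phi_{u_ku_{k+1}}$ between the spheres of radii $Q_0(u_k)$ and $Q_0(u_{k+1})$, and use the first and last of these functions on the inner ball and the exterior. Then $\Phi$ is continuous and has a local supporting affine function at every point. At $Q_0(u_k)\theta$ its slope may be taken to be $Q_1(u_k)\Sigma\theta$, because this slope works on both sides. A continuous function with local supporting affine functions everywhere is convex. So \eqref{subgrad} can be achieved for any finite set of values of $u$, and hence for all $u$ by Theorem \ref{thm:Brenier}. \epf

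\begin{corollary}\label{cor:conn}
Two radially contoured distributions are matched, and so are two distributions of the same shape and type. If $\mu_0,\mu_1$ are matched and one of them has connected support, then they are both radially contoured or have the same type.
\end{corollary}

\pf For $\Sigma=I_d$ the left side of \eqref{match} equals $2(a'-a)(b'-b)\ge0$. For equal shape and type, the radial coupling is given by a dilation and a translation, so it is optimal.

For the last claim, suppose that $Q_0$ is continuous and that $\Sigma$ has two different eigenvalues. Let $u<v$. Taking $\theta=\theta'$ to be an eigenvector, we get for each eigenvalue $\kappa$
\[
D(u,v)\le\kappa\bigl[(a'-a)(b'-b)+(ab'-a'b)\bigr],\qquad
D(v,u)\le\kappa\bigl[(a'-a)(b'-b)-(ab'-a'b)\bigr].
\]
Use the two eigenvalues in both orders. Then \eqref{match} gives $|ab'-a'b|\le c\,(a'-a)(b'-b)$, with $c$ depending only on $\Sigma$. Divide by $aa'$ and sum over a partition $(u_k)$ of $[u,v]$:
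\[
\left|\frac{Q_1(v)}{Q_0(v)}-\frac{Q_1(u)}{Q_0(u)}\right|
\le c\,\frac{Q_1(v)-Q_1(u)}{Q_0(u)^2}\,\max_k\bigl(Q_0(u_{k+1})-Q_0(u_k)\bigr).
\]
The right side tends to $0$ with the mesh, so $Q_1/Q_0$ is constant. \epf

When the radial scaling factor is $C^1$ and nonconstant on an interval of the support, this obstruction to optimality is contained in \cite[Proposition 2.14]{BMR}. Connectedness cannot be dropped from the corollary.

\begin{example}\label{eg:gap}
Let $\Sigma$ have smallest and largest eigenvalues $\kappa_-<\kappa_+$, and let $R^2>\kappa_+/\kappa_-$. Take $\mu_0=E_d(0,\Sigma,\rho_0)$, where $\rho_0$ is smooth, vanishes on $[1,R]$, and has mass on both sides of this interval. The gradient of the convex function
\[
\phi(x)=\max\bigl\{\tfrac12\norm{x}^2,\ \norm{x}^2-\tfrac12\kappa_+\bigr\}
\]
equals $x$ on the inner part of $\mu_0$ and $2x$ on the outer part. Hence $\mu_1=(\nabla\phi)_\#\mu_0$ is elliptically contoured with a smooth generator, and $\mu_0,\mu_1$ are matched. They are not radially contoured, and their types differ because $Q_1/Q_0$ takes the values $1$ and $2$.
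\end{example}

\section{Wasserstein barycenters of elliptically contoured distributions}\label{sec4}

We begin with two elliptically contoured distributions $\mu_0,\mu_1$. Translating them only translates $\mu_t$, so we assume that both are centered. Let $(X_0,X_1)$ be the optimal coupling and let $\Sigma_t$ be the \emph{covariance} of $X_t$. It is a polynomial in $t$ of degree at most $2$, positive semidefinite for all real $t$.

We align the covariances as in \cite{AR}. The singular value decomposition gives matrices $B_0,B_1$ such that $B_iB_i^T=\Sigma_i$ and $K=B_0^TB_1$ is diagonal with positive diagonal entries. The vectors $Z_i=B_i^{-1}X_i$ are rotation invariant in law and have covariance $I_d$. For a diagonal matrix $\varepsilon$ with diagonal entries $\pm1$, the map
\[
\sigma_\varepsilon(x,y)=(B_0\varepsilon B_0^{-1}x,\;B_1\varepsilon B_1^{-1}y)
\]
preserves both marginals and the product $\inner xy$. By uniqueness it preserves the optimal coupling. Therefore $C=E[Z_0Z_1^T]$ is diagonal, and
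\begin{equation}\label{Sigma}
\Sigma_t=(1-t)^2B_0B_0^T+t(1-t)(B_0CB_1^T+B_1CB_0^T)+t^2B_1B_1^T .
\end{equation}

Call a subset of $\R^d\times\R^d$ \emph{admissible} if it is maximal monotone and invariant under every $\sigma_\varepsilon$. Such a set is symmetric about the origin, and contains the origin by Theorem \ref{thm:Minty}. If $\phi$ is a potential of the optimal coupling, so is each $\phi\circ(B_0\varepsilon B_0^{-1})$, and so is their average. The subdifferential of this average is an admissible set $L$ which carries the coupling. For $0<t<1$ the Lipschitz map $\pi_0\circ(\pi_t|_L)^{-1}$ sends $\mu_t$ to $\mu_0$. Hence $\mu_t$ has a density $f_t$, and $\Sigma_t$ is invertible for $0\le t\le1$.

For $z\in\R^d\times\R^d$ define
\[
q_t(z)=(\pi_tz)^T\Sigma_t^{-1}\pi_tz,\qquad p_t(z)=(\pi_tz)^T(\adj\Sigma_t)\,\pi_tz=(\det\Sigma_t)\,q_t(z).
\]
Then $p_t(z)$ is a polynomial in $t$ of degree at most $2d$, nonnegative on $\R$.

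\begin{definition}
A contour of an admissible set $L'$ is a set $\{z\in L':q_s(z)=a\}$ with $0<s<1$ and $a>0$. It is invariant if $q_t$ is constant on it for every $t\in[0,1]$.
\end{definition}

By Theorem \ref{thm:Minty}, a contour is the image of $\Sph$ under an odd bi-Lipschitz map. The first two lemmas show that one invariant contour is enough for the classification. The next four produce such a contour.

\begin{lemma}\label{lem:prop}
If every $\Sigma_t$ is a multiple of $\Sigma_0$, then $\mu_0,\mu_1$ are matched.
\end{lemma}

\pf Write both distributions with the scatter matrix $\Sigma=\Sigma_0$, and put $Y_i=\Sigma^{-1/2}X_i$. By hypothesis the symmetric part of $E[Y_0Y_1^T]$ is scalar. Thus
\[
E\inner{X_0}{X_1}=\frac{\tr\Sigma}{d}\,E\inner{Y_0}{Y_1}
\le\frac{\tr\Sigma}{d}\,E\bigl[\norm{Y_0}\norm{Y_1}\bigr]
\le\frac{\tr\Sigma}{d}\int_0^1Q_0Q_1\dd u,
\]
by the rearrangement inequality. The right side is the value of $E\inner{X_0}{X_1}$ for the radial coupling. So that coupling is optimal, and Theorem \ref{thm:match} applies. \epf

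\begin{lemma}\label{lem:inv}
If some admissible set has an invariant contour, then $\mu_0,\mu_1$ have the same type or are matched.
\end{lemma}

\pf Let $S\subset L'$ be the contour and $h(t)$ the value of $q_t$ on it. Then $h$ is a nonzero rational function. For all but finitely many \emph{complex} $t$, the complex symmetric matrix $A=(h(t)\Sigma_t)^{-1}$ is defined, and
\[
(\pi_tz)^TA\,\pi_tz=1\qquad\text{for all }z\in S.
\]

\textbf{Step 1.} We show that $h(t)\Sigma_t$ is a polynomial of degree at most $2$. By the Takagi factorization, $A=W^T\operatorname{diag}(a_1,\dots,a_d)W$ with $W$ unitary and $a_1\ge\dots\ge a_d>0$. Put $\zeta(z)=W\pi_tz\in\mathbb C^d$. The map $z\mapsto(\operatorname{Re}\zeta_1,\dots,\operatorname{Re}\zeta_{d-1})$ is odd and continuous on $S$. By the Borsuk--Ulam theorem it vanishes at some $z$. There $\zeta_k^2\le0$ for $k<d$, so
\[
1=\operatorname{Re}\sum_ka_k\zeta_k^2\le a_d|\zeta_d|^2\le a_d\norm{\pi_tz}^2 .
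\]
The operator norm of $h(t)\Sigma_t$ is $1/a_d$, and $S$ is compact. Hence the rational matrix function $h(t)\Sigma_t$ is bounded by a constant times $(1+|t|)^2$ on $\mathbb C$, which proves the claim.

\textbf{Step 2.} Suppose that $h$ is not constant. Then it has a pole $t_0\in\mathbb C\cup\{\infty\}$. If $t_0$ is finite, Step 1 gives $\Sigma_{t_0}=0$. For nonreal $t_0$ we also have $\Sigma_{\bar t_0}=0$. For real $t_0$ the zero is double, because $\Sigma_t$ is positive semidefinite on $\R$. In both cases $\Sigma_t$ is $(t-t_0)(t-\bar t_0)$ times a fixed matrix. If $t_0=\infty$, then $\Sigma_t$ has degree at most $1$, and so is constant by semidefiniteness. In every case Lemma \ref{lem:prop} shows that $\mu_0,\mu_1$ are matched.

\textbf{Step 3.} Suppose that $h$ is constant, and fix a coordinate vector $e_k$. The linear map $(x,y)\mapsto(B_0^{-1}x,B_0^Ty)$ preserves maximal monotonicity. By Theorem \ref{thm:Minty}, $(x,y)\mapsto B_0^{-1}x+B_0^Ty$ is therefore a homeomorphism of $L'$ onto $\R^d$, and it turns $\sigma_\varepsilon$ into $\varepsilon$. The preimage of the ray $[0,\infty)e_k$ is an unbounded curve starting at the origin, so it meets $S$ at a point $z$. This point is fixed by every $\sigma_\varepsilon$ with $\varepsilon e_k=e_k$. Hence $z=(aB_0e_k,bB_1e_k)$ for some $a,b\in\R$. Now $a^2=h(0)=h(1)=b^2>0$, and monotonicity gives $abK_{kk}\ge0$. So $a=b\ne0$.

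The matrix $M=B_0^{-1}B_1=(B_0^TB_0)^{-1}K$ has positive diagonal entries. By \eqref{Sigma},
\[
B_0^{-1}\pi_tz=a\bigl(e_k+t(M-I_d)e_k\bigr),\qquad
B_0^{-1}\Sigma_tB_0^{-T}=I_d+t(CM^T+MC-2I_d)+O(t^2).
\]
It follows that
\[
h(t)=q_t(z)=a^2\bigl(1+2tM_{kk}(1-C_{kk})+O(t^2)\bigr).
\]
Thus $C_{kk}=1$ for every $k$, and $E\norm{Z_0-Z_1}^2=2d-2\tr C=0$. So $\mu_0,\mu_1$ have the same type. \epf

From now on we identify $L$ with $\R^d$ by means of $\pi_{1/2}$. Then $q_t$ and $p_t$ are functions of $x\in\R^d$, and $\pi_t$ becomes
\[
T_t(x)=x+(t-\tfrac12)v(x),
\]
where $v$ is odd and Lipschitz. The Jacobian $J_t=\det\nabla T_t$ exists almost everywhere and is a polynomial in $t$ of degree at most $d$. For $0<t<1$ the map $T_t$ is bi-Lipschitz. Since $J_{1/2}=1$, it follows that $J_t$ lies between two positive constants depending on $t$, and that $J_0,J_1\ge0$. With $f=f_{1/2}$, the area formula gives
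\begin{equation}\label{jac}
f_t(T_t(x))\,J_t(x)=f(x)\quad\text{for almost every }x,\qquad 0<t<1.
\end{equation}
By Theorem \ref{thm:Brenier}, $T_0$ and $T_1$ are injective on a set of full $\mu_{1/2}$-measure. So \eqref{jac} also holds for $t=0,1$, almost everywhere on $\{f>0\}$. We parametrize the contours of $L$ by the locally Lipschitz map
\[
\Psi(t,r,\theta)=T_t^{-1}(r\Sigma_t^{1/2}\theta),\qquad 0<t<1,\ r>0,\ \theta\in\Sph .
\]

\begin{lemma}\label{lem:harnack}
Assume that $L$ has no invariant contour. Let $\mathcal T\subset(0,1)$ have $2d+1$ elements, and let $s\in\mathcal T$, $a_0\ge0$, $\Lambda\ge1$. Let $H_t:[0,\infty)\to[0,\infty)$, $t\in\mathcal T$, be Borel functions with
\[
\Lambda^{-1}H_s(q_s)\le H_t(q_t)\le\Lambda H_s(q_s)\quad\text{almost everywhere on }\{q_s>a_0\}.
\]
Then either $H_s=0$ almost everywhere on $(a_0,\infty)$, or $\log H_s$ is locally essentially bounded there.

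In particular, a set whose indicator is, for each $t\in\mathcal T$, almost everywhere on $\{q_s>a_0\}$ a function of $q_t$ has zero or full measure in $\{q_s>a_0\}$.
\end{lemma}

\pf Fix $a>a_0$. Some $q_t$ with $t\in\mathcal T$ is nonconstant on $\{q_s=a\}$. Otherwise $p_t(x)-p_t(x')$ would have $2d+1$ roots for any two points $x,x'$ of this contour, and the contour would be invariant. By continuity there is an open interval which lies in $q_t(\{q_s=b\})$ for all $b$ near $a$. Choose a Borel subset $B$ of this interval, of positive measure, and a number $c\ge0$ with $c\le H_t\le2c$ on $B$.

For $b$ near $a$, put $w(\theta)=q_t(\Psi(s,\sqrt b,\theta))$. The function $\theta\mapsto\int_0^{w(\theta)}1_B$ is Lipschitz and nonconstant on the connected manifold $\Sph$. Its gradient is $1_B(w)\nabla w$ almost everywhere. So $\{w\in B\}$ has positive surface measure. By Fubini's theorem, $c/\Lambda\le H_s(b)\le2c\Lambda$ for almost every $b$ near $a$.

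Thus one of the two alternatives holds near each point of $(a_0,\infty)$, according as $c=0$ or $c>0$. By connectedness it is always the same one. \epf

\begin{lemma}\label{lem:all}
Assume that $L$ has no invariant contour and that $\mu_t$ is elliptically contoured for $2d+1$ values of $t\in(0,1)$. Then $\log f$ is locally essentially bounded on $\R^d\setminus\{0\}$. Moreover, for every $t\in(0,1)$, the function
\[
G_t=J_t/f
\]
agrees almost everywhere with a Borel function of $p_t$.
\end{lemma}

\pf Let $\mathcal T$ be the set of these values. For $t\in\mathcal T\cup\{0,1\}$ we may choose the density so that $f_t\circ T_t=H_t(q_t)$ with $H_t$ Borel. The first claim follows from \eqref{jac} and Lemma \ref{lem:harnack} with $a_0=0$. Thus $G_t$ is a polynomial in $t$ of degree at most $d$, whose coefficients we take to be Borel and locally bounded on $\R^d\setminus\{0\}$.

Fix an antisymmetric matrix $\Omega$, and consider the vector field
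\[
V_t=(\adj\nabla T_t)\,\Sigma_t\Omega\,T_t .
\]
For $t\in[0,1]$ and smooth $h$, the field $w(y)=h(y^T\Sigma_t^{-1}y)\Sigma_t\Omega y$ is divergence free. The Piola identity
\[
\dv\bigl((\adj\nabla T)\,w\circ T\bigr)=(\det\nabla T)\,(\dv w)\circ T
\]
holds in the sense of distributions for Lipschitz $T$. Hence $\dv(h(q_t)V_t)=0$. This equation is stable under bounded pointwise limits in $h$, so it holds for every bounded Borel $h$.

For $t\in\mathcal T\cup\{0,1\}$, equation \eqref{jac} gives $G_t=1/H_t(q_t)$ almost everywhere. Locally in $\R^d\setminus\{0\}$ this equals $h(q_t)$ for a bounded truncation $h$ of $1/H_t$. Therefore
\begin{equation}\label{div}
\dv(G_tV_t)=0\quad\text{on }\R^d\setminus\{0\}
\end{equation}
for $2d+3$ values of $t$. But $G_tV_t$ is a polynomial in $t$ of degree at most $d+(d-1)+2+1=2d+2$. So \eqref{div} holds for all $t$.

Let $0<t<1$ and $\chi\in C_c^\infty(\R^d\setminus\{0\})$. Test \eqref{div} with the compactly supported Lipschitz function $\chi\circ T_t$ and substitute $y=T_t(x)$. This gives
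\[
\int\frac{1}{f_t(y)}\,\inner{\Sigma_t\Omega y}{\nabla\chi(y)}\dd y=0 .
\]
Since $\tr(\Sigma_t\Omega)=0$, the function $1/f_t$ is invariant under the flow of $y\mapsto\Sigma_t\Omega y$. As $\Omega$ varies, these flows generate $\Sigma_t^{1/2}SO(d)\Sigma_t^{-1/2}$. So $1/f_t$ is almost everywhere a function of $y^T\Sigma_t^{-1}y$, and the second claim follows from \eqref{jac}. \epf

The dimension count in the next proof is the degree reduction argument of incidence geometry; see Guth and Katz \cite{GK}.

\begin{lemma}\label{lem:power}
Under the assumptions of Lemma \ref{lem:all}, there are a nondegenerate interval $I\subset(0,1)$, a function $c:I\to(0,\infty)$, an exponent $\alpha>d/2$ and a null set $\mathcal N$ such that, for every $t\in I$,
\begin{equation}\label{power}
G_t(x)/p_t(x)^\alpha\longrightarrow c(t)\qquad\text{as }\norm x\to\infty,\ x\notin\mathcal N .
\end{equation}
\end{lemma}

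\pf To each $x\neq0$ we attach the curve $\gamma_x(t)=(t,p_t(x),G_t(x))$ in $\R^3$. Its coordinates are polynomials of degree at most $2d$.

\textbf{Step 1.} We show that many of these curves meet. Since no contour is invariant, there are $x,x'\ne0$ and $t_1\in(0,1)$ with $p_{1/2}(x)=p_{1/2}(x')$ and $p_{t_1}(x)>p_{t_1}(x')$. Moving $x'$ slightly outwards, we find nonempty open sets $O,O'\subset\R^d\setminus\{0\}$ such that $p_t(x)-p_t(x')$ changes sign in $(0,1)$ for all $(x,x')\in O\times O'$.

By Lemma \ref{lem:all} and Fubini's theorem, the set of $(t,r,\theta,\theta')$ for which $G_t(\Psi(t,r,\theta))\ne G_t(\Psi(t,r,\theta'))$ is null. The map
\[
(t,r,\theta,\theta')\longmapsto\bigl(\Psi(t,r,\theta),\Psi(t,r,\theta')\bigr)
\]
is locally Lipschitz between manifolds of the same dimension $2d$, so the image of that set is null. For $(x,x')$ outside this image, $p_t(x)=p_t(x')$ with $0<t<1$ implies $G_t(x)=G_t(x')$. Hence, for almost every $(x,x')\in O\times O'$, the curves $\gamma_x$ and $\gamma_{x'}$ meet at some time in $(0,1)$.

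\textbf{Step 2.} We show that almost all the curves lie on one algebraic surface. Choose $k$ so large that $\binom{k+3}{3}>n^2$, where $n=2dk+1$. By Step 1 there are $x_1,\dots,x_n\in O'$, with distinct values of $p_{1/2}$, such that for almost every $x\in O$ the curve $\gamma_x$ meets each $\gamma_{x_i}$ at a time in $(0,1)$.

If $P$ is a real polynomial in three variables of degree at most $k$, then $P\circ\gamma_x$ has degree less than $n$. So the conditions $P\circ\gamma_{x_i}\equiv0$, $1\le i\le n$, amount to at most $n^2$ linear equations. They have a solution $P\ne0$.

There are only finitely many $t\in(0,1)$ at which two of the numbers $p_t(x_i)$ agree, and for each such $t$ the sets $\{x:p_t(x)=p_t(x_i)\}$ are null. Thus for almost every $x\in O$ the $n$ meeting times are distinct, and $P\circ\gamma_x$ has $n$ roots. So the set $A=\{x:P\circ\gamma_x\equiv0\}$ has positive measure.

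For $x\notin A$, the polynomial $P\circ\gamma_x$ has finitely many roots. By Fubini's theorem, for almost every $t$ the set $A$ agrees with $\{x:P(\gamma_x(t))=0\}$ up to a null set. By Lemma \ref{lem:all}, $1_A$ is then almost everywhere a function of $q_t$. Lemma \ref{lem:harnack} shows that $A$ has full measure.

\textbf{Step 3.} We select one branch of the surface. We may assume that $P(t,b,g)$ is square free. It has positive degree in $g$, since the points $(t,p_t(x))$ with $x\in A$ and $0<t<1$ are dense in $(0,1)\times(0,\infty)$. The resultant of $P$ and $\partial_gP$ with respect to $g$ is therefore a nonzero polynomial in $(t,b)$. Choose a nondegenerate compact interval $I\subset(0,1)$ on which its leading coefficient in $b$ has no zero. Then the resultant has no zero on $I\times(b_0,\infty)$ for some $b_0$. On this region the real roots of $P(t,b,\cdot)$ are simple and form continuous functions $g_1<\dots<g_l$.

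For large $x\in A$ we have $p_t(x)>b_0$ for all $t\in I$. By continuity in $t$ there is a single index $j(x)$ with
\[
G_t(x)=g_{j(x)}(t,p_t(x))\qquad\text{for all }t\in I.
\]
For each $t\in I$, Lemma \ref{lem:all} shows that $j(x)$ is almost everywhere a function of $q_t(x)$. By Lemma \ref{lem:harnack}, $j(x)$ equals a constant $j$ for all large $x$ outside a null set $\mathcal N$.

For fixed $t\in I$, the function $g_j(t,\cdot)$ is a continuous algebraic branch, positive for almost all large $b$. Its Puiseux expansion gives $g_j(t,b)\sim c(t)b^{\alpha(t)}$ as $b\to\infty$, with $c(t)>0$. Now $J_t$ is comparable to $1$ and $p_t(x)$ to $\norm x^2$. Hence $f=J_t/G_t$ is comparable to $\norm x^{-2\alpha(t)}$ at infinity. So $\alpha(t)$ does not depend on $t$, and it exceeds $d/2$ because $f$ is integrable. \epf

\begin{lemma}\label{lem:blow}
If $\mu_t$ is elliptically contoured for $2d+1$ values of $t\in(0,1)$, then some admissible set has an invariant contour.
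\end{lemma}

\pf We may assume that $L$ has none, so that Lemma \ref{lem:power} applies. Along a subsequence, the uniformly Lipschitz maps $x\mapsto v(nx)/n$ converge locally uniformly to a map $v_\infty$. The set
\[
L_\infty=\bigl\{\bigl(x-\tfrac12v_\infty(x),\,x+\tfrac12v_\infty(x)\bigr):x\in\R^d\bigr\}
\]
is the limit of the sets $L/n$, so it is monotone and invariant under every $\sigma_\varepsilon$. It is maximal by Theorem \ref{thm:Minty}, hence admissible.

Let $z\in L_\infty\setminus\{0\}$. Choose $x_n\notin\mathcal N$ with $x_n/n\to\pi_{1/2}z$. For $t\in I$ we have $n^{-2}p_t(x_n)\to p_t(z)>0$, and \eqref{power} gives
\[
n^{-2\alpha}G_t(x_n)\longrightarrow c(t)\,p_t(z)^\alpha .
\]
The left side is a polynomial in $t$ of degree at most $d$. So its limit agrees on $I$ with a polynomial $w_z$ of degree at most $d$.

For $z,z'\in L_\infty\setminus\{0\}$, consider the rational functions $R(t)=p_t(z)/p_t(z')$ and $W=w_z/w_{z'}$. On $I$ we have $W=R^\alpha$, so $W'/W=\alpha R'/R$ identically. Comparing residues, the zeros and poles of $W$ are those of $R$, with orders multiplied by $\alpha$. Therefore
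\[
\alpha\deg R=\deg W\le d<2\alpha ,
\]
and $\deg R\le1$. A real rational function of degree one changes sign on $\R$, whereas $R\ge0$. Hence $R$ is constant. If $z,z'$ lie on one contour, this constant is $1$. So every contour of $L_\infty$ is invariant. \epf

\begin{theorem}\label{thm:pair}
Let $\mu_0,\mu_1$ be elliptically contoured distributions on $\R^d$, $d\ge2$, with McCann interpolation $(\mu_t)$. The following are equivalent.
\begin{enumerate}
\item $\mu_t$ is elliptically contoured for every $t\in(0,1)$.
\item $\mu_t$ is elliptically contoured for at least $2d+1$ values of $t\in(0,1)$.
\item $\mu_0,\mu_1$ have the same type or are matched.
\end{enumerate}
If one of $\mu_0,\mu_1$ has connected support, these conditions hold exactly when the two have the same type or are both radially contoured.
\end{theorem}

\pf Clearly 1 implies 2, and 2 implies 3 by Lemmas \ref{lem:blow} and \ref{lem:inv}. Assume 3. For equal types, 1 follows from Theorem \ref{thm:bary}(3). For a centered matched pair with common scatter matrix $\Sigma$, Theorem \ref{thm:match} shows that $\mu_t$ is the law of $((1-t)Q_0+tQ_1)(U)\,\Sigma^{1/2}\Theta$. Since $\mu_t$ has a density, it is elliptically contoured. The last statement is Corollary \ref{cor:conn}. \epf

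\begin{theorem}\label{thm:N}
Let $\mu_1,\dots,\mu_N$ be elliptically contoured distributions on $\R^d$, $d\ge2$. The following are equivalent.
\begin{enumerate}
\item The barycenter is elliptically contoured for every $\lambda\in\Gamma_N$.
\item The barycenter is elliptically contoured for a dense set of $\lambda\in\Gamma_N$.
\item The $\mu_j$ all have the same type, or they are pairwise matched.
\end{enumerate}
If some $\mu_j$ has connected support, these conditions hold exactly when the $\mu_j$ all have the same type or are all radially contoured. For pairwise matched $\mu_j=E_d(m_j,\Sigma,\rho_j)$, the barycenter is $E_d(m_*,\Sigma,\rho)$ with center $m_*=\sum_j\lambda_jm_j$ and radial quantile $Q=\sum_j\lambda_jQ_j$.
\end{theorem}

\pf Clearly 1 implies 2. Assume 2. By Theorem \ref{thm:bary}(1), every McCann interpolant $\nu$ of two marginals is a $W_2$-limit of elliptically contoured distributions. Their means and covariances converge to those of $\nu$, and $\nu$ has a density. After standardization, $\nu$ is therefore a limit of rotation invariant laws, so $\nu$ is elliptically contoured. By Theorem \ref{thm:pair}, any two marginals of different types are matched.

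Suppose that at least two types occur. Two marginals of the same type are then both matched with a third one, of another type. So they have the same shape, and they are matched by Corollary \ref{cor:conn}. This proves 3. The statement on connected supports follows from the same corollary.

Assume 3. For a common type, use Theorem \ref{thm:bary}(3). In the matched case, the vectors $m_j+Q_j(U)\Sigma^{1/2}\Theta$ are pairwise optimal by Theorem \ref{thm:match}. By Theorem \ref{thm:bary}(2), the barycenter is the law of $m_*+Q(U)\Sigma^{1/2}\Theta$. If $\lambda_j>0$, then $Q_j(U)$ has a density and is a $\lambda_j^{-1}$-Lipschitz function of $Q(U)$. So $Q(U)$ has a density as well, which proves 1 and the formula. \epf

Taking $\Sigma=I_d$ in the next theorem answers the question in \cite[Section 6]{CZ}. The generators may vanish anywhere, including at the origin.

\begin{theorem}\label{thm:cont}
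Let $\mu_j=E_d(m_j,\Sigma,\rho_j)$ be pairwise matched, with each $\rho_j$ continuous on $[0,\infty)$, and let all $\lambda_j>0$. Then the barycenter has a generator $\rho$ which is continuous on $[0,\infty)$, and
\[
\rho(0)=\Bigl(\sum_j\lambda_j\rho_j(0)^{-1/d}\Bigr)^{-d},
\]
where the right side is read as $0$ if some $\rho_j(0)=0$.
\end{theorem}

\pf Let $F_j$ and $F$ be the radial distribution functions of $\mu_j$ and of the barycenter. Each $F_j$ is $C^1$. Starting from the origin of $\R^N$, follow $u\mapsto(Q_1(u),\dots,Q_N(u))$ and fill every jump, including one at $u=0$, with a segment. If all $Q_j$ are bounded, continue along a ray in the direction $(1,\dots,1)$. Parametrize this curve $(r_1,\dots,r_N)$ by $r=\sum_j\lambda_jr_j\in[0,\infty)$. Each $r_j(r)$ is nondecreasing and $\lambda_j^{-1}$-Lipschitz. Since $Q=\sum_j\lambda_jQ_j$,
\[
F_j(r_j(r))=F(r)\qquad\text{for all }j\text{ and }r.
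\]

Let $\mathcal H(a_1,\dots,a_N)=(\sum_j\lambda_j/a_j)^{-1}$, with the value $0$ if some $a_j=0$. This function is continuous and homogeneous of degree one on $[0,\infty)^N$, and $\mathcal H\le a_j/\lambda_j$. For increments over an interval $[r,r']$, the mean value theorem gives $\Delta F=F_j'(\xi_j)\Delta r_j$ with $r_j(r)\le\xi_j\le r_j(r')$. Since $\Delta r=\sum_j\lambda_j\Delta r_j$,
\[
\Delta F/\Delta r=\mathcal H\bigl(F_1'(\xi_1),\dots,F_N'(\xi_N)\bigr).
\]
This also holds when $\Delta F=0$, because some $\Delta r_j$ is positive and then $F_j'(\xi_j)=0$. Letting the interval shrink shows that $F$ is $C^1$, and that
\[
\rho(r)=\frac{F'(r)}{|\Sph|\,r^{d-1}}=\mathcal H\Bigl(\bigl((r_j/r)^{d-1}\rho_j(r_j)\bigr)_{j=1}^N\Bigr)
\]
is continuous for $r>0$.

Let $r\to0$, so that $r_j\le r/\lambda_j\to0$. If some $\rho_j(0)=0$, then $\rho(r)\le\lambda_j^{-d}\rho_j(r_j)\to0$. Otherwise $F(r)\sim|\Sph|\rho_j(0)r_j^d/d$ for every $j$. Hence $r_j/r\to\rho_j(0)^{-1/d}/s$, where $s=\sum_k\lambda_k\rho_k(0)^{-1/d}$. Substituting this gives $\rho(r)\to s^{-d}$. \epf

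\section{Counterexamples for elliptically contoured distributions}\label{sec5}

Theorem \ref{thm:pair} yields counterexamples without any knowledge of the Monge map.

\begin{example}
Take a Gaussian and a Student distribution, or two Student distributions with different degrees of freedom. Suppose that their covariances are finite and not both scalar. Then $\mu_t$ is elliptically contoured for at most $2d$ values of $t\in(0,1)$. This includes the case of equal covariances. In particular, the quantile formula stated for an arbitrary common scatter matrix in the preprint \cite[Theorem 5.2]{GWpre} needs a further hypothesis. By Theorem \ref{thm:N}, it is valid for all weights exactly when the marginals are pairwise matched.
\end{example}

When the product of the scatter matrices is scalar, there are no exceptional times at all.

\begin{proposition}\label{prop:inverse}
Let $\mu_i=E_d(m_i,\Sigma_i,\rho_i)$, $i=0,1$, have different types. Suppose that $\Sigma_0\Sigma_1$ is scalar and $\Sigma_0$ is not. Then no $\mu_t$ with $0<t<1$ is elliptically contoured.
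\end{proposition}

\pf We may assume that $m_i=0$, $\Sigma_1=\Sigma_0^{-1}$ and $\Sigma_0^{1/2}=\operatorname{diag}(s_1,\dots,s_d)$ with $s_1\ne s_2$. The coupling $X_i=Q_i(U)\Sigma_i^{1/2}\Theta$ is given by the gradient of the convex function
\[
x\longmapsto\int_0^{\norm{\Sigma_0^{-1/2}x}}Q_1(F_0(r))\dd r,
\]
where $Q_1$ is extended to $[0,1]$ by its limits. So it is optimal, as observed in \cite[Corollary 3.3]{AR}. The $k$th coordinate of $X_t$ is $b_k(U)\Theta_k$, where $b_k=(1-t)s_kQ_0+ts_k^{-1}Q_1$.

If $\mu_t$ is elliptically contoured, then $b_1(U)|\Theta_1|$ and $c\,b_2(U)|\Theta_2|$ have the same law for some $c>0$. Take logarithms. The characteristic function of $\log|\Theta_k|$ is
\[
\xi\longmapsto\frac{\Gamma(d/2)\,\Gamma((1+i\xi)/2)}{\Gamma(1/2)\,\Gamma((d+i\xi)/2)},
\]
which has no zeros. Hence $b_1(U)$ and $c\,b_2(U)$ have the same law. Both functions are increasing and left continuous, so $b_1=c\,b_2$. The vectors $(s_1,s_1^{-1})$ and $(s_2,s_2^{-1})$ are linearly independent, so this is a nontrivial linear relation between $Q_0$ and $Q_1$. That contradicts the difference of the types. \epf

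\begin{example}
The two pairs computed in \cite[Section 5]{CZ} have densities proportional to
\[
e^{-(x_1^2+4x_2^2)}\ \text{ and }\ e^{-(4x_1^2+x_2^2)^{0.6}},
\qquad\qquad
(1-\tfrac14x_1^2-x_2^2)_+\ \text{ and }\ (1+4x_1^2+x_2^2)^{-2}.
\]
In each pair the types differ and the product of the scatter matrices is scalar. So the loss of ellipticity observed numerically at $t=1/2$ occurs at every $t\in(0,1)$. The last density has infinite second moment, and for that pair $\mu_t$ is defined through the convex gradient above. The proof of Proposition \ref{prop:inverse} uses no moments.
\end{example}

\section{Conclusion and discussion}\label{sec6}

We have found all finite families of elliptically contoured distributions whose barycenters remain elliptically contoured. If one support is connected, the radial theorem of \cite{CZ} and the classical theorem for a common generator account for all of them. With gaps in the supports, the radial case extends to the matched families and no further. In that whole class, continuous generators give a continuous barycenter density.

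Two questions are not settled here. First, we know of no pair outside the classification with even one elliptically contoured interior interpolant, so the bound $2d$ may not be sharp. We have reduced it to zero only under the hypothesis of Proposition \ref{prop:inverse}. Second, for $N\ge3$ and a family outside the classification, Theorem \ref{thm:N} gives an open set of weights with nonelliptical barycenter. We do not know whether the weights with elliptical barycenter always form a null set.

\end{document}
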